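# Heterogeneity Limits of Distributed Adaptive Optimization along Spanning Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to universal constants, how much the local costs may differ if the spanning-tree adaptive algorithm of Yue, Baldi, Cao, and De Schutter is to converge for all trees, step sizes, and initial states. The local gradients are a common positive definite linear map plus terms of relative Lipschitz constant $\varepsilon<1$. For a strongly connected weight-balanced digraph, let $R$ be the maximum-norm resolvent constant of the Laplacian. The algorithm converges whenever $\varepsilon\le 1/(28R)$. If $\varepsilon>22/R$, there are a root and analytic strongly convex costs, in dimension equal to the number $N$ of agents, for which every tree with that root gives persistent oscillations and unbounded gains from an open set of initial states. This disproves the published convergence theorem. The worst-case threshold has order $1/N$ on balanced digraphs and $1/\sqrt{\log N}$ on undirected graphs.**

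***Index Terms*—Distributed optimization, adaptive coupling, directed spanning trees, lower bounds.**

## I. Introduction

In distributed optimization, $N$ agents, each knowing one cost $f_i$, exchange information with their neighbors in order to solve

$$\min_{z\in\mathbb R^n}F(z)\triangleq\sum_{i=1}^N f_i(z).\tag{1}$$

With fixed gains, saddle-point dynamics solve (1) for convex costs on connected undirected graphs, but can fail on digraphs [2]. Tuned gains handle weight-balanced digraphs [2], [3], and strong coupling handles non-convex local costs [4]. To avoid tuning, adaptive gains at all nodes were proposed in [5], [6].

Building on the synchronization schemes [7], [8], Yue, Baldi, Cao, and De Schutter [1] adapt only the edges of a directed spanning tree (DST). Their Theorem 1 asserts convergence on every strongly connected balanced digraph, for all trees, step sizes, and initial states. It assumes that $F$ is strictly convex and that $\nabla f_i(z)=\Upsilon z+\psi_i(z)$, with $\Upsilon\ge0$ and $\psi_i$ bounded.

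We ask how far such a guarantee can extend. Take $\Upsilon>0$, and measure the heterogeneity of the costs by the largest Lipschitz constant of the $\psi_i$ divided by $\lambda_{\min}(\Upsilon)$. For a strongly connected balanced digraph $\mathcal G$ with Laplacian $\mathcal L$, define

$$R=\sup_{\omega\in\mathbb R\setminus\{0\}}\big\|\omega(\mathrm i\omega \mathbf I+\mathcal L)^{-1}\big\|_\infty .\tag{2}$$

We prove that the tolerable heterogeneity $\varepsilon^*(\mathcal G)$, defined in Sect. II, satisfies

$$\frac1{28R}\le\varepsilon^*(\mathcal G)\le\frac{22}{R}\tag{3}$$

on every such digraph. The left inequality is a global convergence theorem for nonlinear costs in any dimension (Sect. III). The right one comes from counterexamples that meet all hypotheses of [1], including its initialization of the gains (Sect. IV).

In the worst case, $\varepsilon^*$ has order $1/N$ on balanced digraphs, attained by directed cycles. It has order $1/\sqrt{\log N}$ on undirected graphs, attained by hypercubes (Sect. V). On large undirected graphs, adaptation can therefore destroy the convergence of the fixed-gain dynamics even when the costs are arbitrarily close to one common quadratic.

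Earlier non-convergence examples rest on complex Laplacian eigenvalues [2], gradients that are not globally Lipschitz [9], or inconsistent adaptive step sizes [10]. Our mechanism needs none of these. Large tree gains make every agent copy the root, while the root still receives the gradients through the slow, unadapted network, and this lag causes oscillation. We know of no earlier published counterexample to [1, Theorem 1] and of no earlier bound of the form (3).

## II. Preliminaries and Problem Setup

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_k$, and $\mathrm i=\sqrt{-1}$. An $N\times N$ matrix acts blockwise on $\mathbb R^{Nn}$, and $\lambda+\mathcal L$ means $\lambda\mathbf I+\mathcal L$. The upper right Dini derivative is $D^+$. Constants $C$ may change between occurrences. They may depend on the graph, tree, costs, and design parameters, but not on time or on the adaptive gains.

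### B. Graph Theory and Technical Lemmas

The weight $w_{ij}\ge0$, $i\ne j$, is positive when agent $i$ receives information from agent $j$. The Laplacian is given by $(\mathcal Lx)_i=\sum_jw_{ij}(x_i-x_j)$. The following holds throughout.

*Assumption 1:* The digraph $\mathcal G$ has $N\ge2$ nodes, is strongly connected, and is weight-balanced, i.e., $\mathbf 1^T\mathcal L=0$.

Thus zero is a simple eigenvalue of $\mathcal L$, the other eigenvalues have positive real parts, and $e^{-t\mathcal L}$ is stochastic for $t\ge0$. Put $G(\lambda)=\lambda(\lambda+\mathcal L)^{-1}$. This function is analytic on the closed right half-plane, with $G(0)=\mathbf 1\mathbf 1^T/N$ and $G(\infty)=\mathbf I$. In particular, $1\le R<\infty$.

*Lemma 1:* The following statements hold:

1) If $\operatorname{Re}\lambda>0$, then $\|(\lambda+\mathcal L)^{-1}\|_\infty\le1/\operatorname{Re}\lambda$ and $\|G(\lambda)\|_\infty\le R$.

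2) For each $\Omega>0$ there is a probability vector $\rho$ such that, for all $\Omega\le|\omega|\le2\Omega$ and $d_1,\dots,d_N\in\mathbb C^n$,

$$\Big\|\sum_jG_{1j}(\mathrm i\omega)d_j\Big\|^2\le(8R)^2\sum_j\rho_j\|d_j\|^2.\tag{4}$$

*Proof.* Statement 1) follows from $(\lambda+\mathcal L)^{-1}=\int_0^\infty e^{-\lambda t}e^{-t\mathcal L}dt$ and the maximum principle.

For 2), put $\eta=\Omega/(4R)$, $B=\eta(\eta+\mathrm i\omega+\mathcal L)^{-1}$, and $P=\eta(\eta+\mathcal L)^{-1}$. The integral formula shows that $P$ is stochastic and $|B_{ij}|\le P_{ij}$. By 1), $\|B\|_\infty\le1/4$, so $(\mathrm i\omega+\mathcal L)^{-1}=\eta^{-1}\sum_{k\ge1}B^k$. The Cauchy–Schwarz inequality gives

$$\|(B^kd)_1\|\le2^{-k}\Big(\sum_j(P^k)_{1j}\|d_j\|^2\Big)^{1/2}.$$

Take $\rho_j=\sum_{k\ge1}2^{-k}(P^k)_{1j}$, which does not depend on $\omega$. Sum over $k$, using concavity of the square root and $|\omega|/\eta\le8R$. ∎

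Given a DST, label its root 1. For $k\ge2$, let $k^-$ be the parent of $k$, $\mathcal C_k$ its set of children, $\ell_k$ its depth, and $N_k$ the number of nodes in the subtree rooted at $k$.

*Lemma 2:* For all $\mu=(\mu_2,\dots,\mu_N)$ with $\mu_k\in\mathbb R^n$,

$$q(\mu)\triangleq\sum_{k\ge2}\frac1{N_k}\Big(\mu_k-\sum_{j\in\mathcal C_k}\mu_j\Big)^T\mu_k\ge\frac{\|\mu\|^2}{2N^2}.\tag{5}$$

*Proof.* Since $\sum_{j\in\mathcal C_k}N_j=N_k-1$, the Young and Cauchy–Schwarz inequalities give

$$\frac1{N_k}\mu_k^T\sum_{j\in\mathcal C_k}\mu_j\le\frac{\|\mu_k\|^2}{2N_k}+\Big(1-\frac1N\Big)\sum_{j\in\mathcal C_k}\frac{\|\mu_j\|^2}{2N_j}.$$

Summing over $k$ yields $q(\mu)\ge\sum_k\|\mu_k\|^2/(2NN_k)$. ∎

### C. Problem Setup

Put $\mu_k=x_{k^-}-x_k$, and let $\mathcal L^a$ be the Laplacian obtained by replacing each tree weight $w_{kk^-}$ by $a_k$. With $\nabla f(x)=\operatorname{col}(\nabla f_i(x_i))$ and $\gamma_1,\gamma_2>0$, the algorithm [1, Eqns. (4)–(5)] is

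$$\begin{aligned}
\dot x&=-\gamma_1\nabla f(x)-\mathcal L^ax-\mathcal Ly,\qquad \dot y=\mathcal L^ax,\\
\dot a_k&=\gamma_2\Big(\mu_k-\sum_{j\in\mathcal C_k}\mu_j\Big)^T\mu_k,\qquad a_k(0)=w_{kk^-}.
\end{aligned}\tag{6}$$

Note that the gains need not be monotone or positive.

*Assumption 2:* The costs are *$\varepsilon$-heterogeneous* for some $\varepsilon\in[0,1)$. This means that $\nabla f_i(z)=\Upsilon z+\psi_i(z)$, where $\Upsilon=\Upsilon^T>0$ and each $\psi_i$ is Lipschitz with constant $\varepsilon\lambda_{\min}(\Upsilon)$.

Each $f_i$ is then strongly convex, so (1) has a unique minimizer $z^*$. If the $\psi_i$ are also bounded, the assumptions of [1] hold.

The *tolerance* $\varepsilon^*(\mathcal G)$ is the supremum of those $\varepsilon\in[0,1)$ for which (6) always gives $x_i(t)\to z^*$ for all $i$. Here "always" covers every dimension $n$, all $\varepsilon$-heterogeneous costs with bounded $\psi_i$, every DST, all $\gamma_1,\gamma_2>0$, and all $x(0),y(0)$.

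## III. Global Convergence under Small Heterogeneity

We first isolate the part of (6) on which the gains do not act. Since $\sum_i\nabla f_i(z^*)=0$, there is a unique $s^*$ with $\mathcal Ls^*=-\gamma_1\nabla f(\mathbf 1\otimes z^*)$ and $s_1^*=z^*$. Define

$$\sigma=x+y-\mathbf 1\otimes y_1-s^*,\qquad W=\max_{k\ge2}\frac{\|x_k-x_1\|}{\ell_k}.\tag{7}$$

Then $\sigma_1=x_1-z^*$, the map $(x,y)\mapsto(\sigma,\mu,y_1)$ is an affine bijection, and $W$ is a norm of $\mu$. Let $\delta_i(z)=\psi_i(z^*+z)-\psi_i(z^*)$ and $\delta(z)=\operatorname{col}(\delta_i(z))$.

*Lemma 3:* Under Assumptions 1–2, with the convention $a_1\mu_1=0$,

$$\dot\sigma=X(\sigma)+v,\qquad X(\sigma)\triangleq-\mathcal L\sigma-\gamma_1\big(\mathbf 1\otimes\Upsilon\sigma_1+\delta(\sigma_1)\big),\tag{8a}$$

$$\dot\mu_k=-a_k\mu_k+a_{k^-}\mu_{k^-}+r_k,\tag{8b}$$

where $\|v\|\le C\|\mu\|$ and $\|r\|\le C(\|\sigma\|+\|\mu\|)$. Moreover, for every sufficiently large $A$, whenever all $a_k\ge A$,

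$$D^+W\le-\frac{A}{2N}W+C\|\sigma\|.\tag{9}$$

*Proof.* No tree edge enters the root, so $\dot y_1=(\mathcal Lx)_1$. Adding the equations for $x$ and $y$ gives (8a) with

$$v=-\gamma_1\big(\nabla f(x)-\nabla f(\mathbf 1\otimes x_1)\big)+\mathcal Lx-\mathbf 1\otimes(\mathcal Lx)_1.\tag{10}$$

Next,

$$\dot x_k=-\gamma_1\big(\nabla f_k(x_k)-\nabla f_k(z^*)\big)-(\mathcal L\sigma)_k+(a_k-w_{kk^-})\mu_k,$$

with the last term absent for $k=1$. Hence $\dot x_k=a_k\mu_k+O(\|\sigma\|+\|\mu\|)$, which gives (8b).

If $k$ attains the maximum in (7), then $\|x_{k^-}-x_1\|\le\|x_k-x_1\|-W$. Therefore

$$D^+\|x_k-x_1\|\le-a_kW+C(\|\sigma\|+W).$$

Dividing by $\ell_k\le N$ gives (9) for large $A$. ∎

The reduced system $\dot\sigma=X(\sigma)$ depends on the tree only through its root. The next estimate is the main step towards convergence.

*Lemma 4:* Under Assumptions 1–2 with $\varepsilon\le1/(28R)$, every solution of (8a), for any locally square-integrable input $v$ and any $T>0$, satisfies

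$$\int_0^T\|\sigma\|^2dt\le C\Big(\|\sigma(0)\|^2+\int_0^T\|v\|^2dt\Big).$$

*Proof.* See Appendix A. ∎

*Theorem 1:* Let Assumptions 1–2 hold with $\varepsilon\le1/(28R)$. For every DST, all $\gamma_1,\gamma_2>0$, and all initial states, the solution of (6) exists for all $t\ge0$, every $x_i$ converges to $z^*$, and every $a_k$ has a finite limit. The $\psi_i$ need not be bounded.

*Proof.* We use a Lyapunov function of the form introduced for this algorithm in [1]:

$$V=\frac12\|\mu\|^2+\frac1{2\gamma_2}\sum_{k\ge2}\Big(a_k-\frac\kappa{N_k}\Big)^2.$$

The terms containing $a_k$ cancel in $\dot V$. By Lemmas 2 and 3,

$$\dot V=\mu^Tr-\kappa q(\mu)\le C(\|\sigma\|^2+\|\mu\|^2)-\frac{\kappa}{2N^2}\|\mu\|^2,$$

with $C$ independent of $\kappa$. Integrate, apply Lemma 4 with $\|v\|\le C\|\mu\|$, and take $\kappa$ large. On the maximal interval of existence,

$$V(T)+\int_0^T\|\mu\|^2dt\le V(0)+C\|\sigma(0)\|^2.$$

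Thus $\mu$ and $a$ are bounded, and $\mu,\sigma,\dot\sigma$ are square-integrable. It follows that $\sigma$ and $\dot y_1$ are bounded, so the solution is global. Since $\dot\sigma$ and $\dot\mu$ are bounded, Barbalat's lemma gives $\sigma,\mu\to0$, and hence $x_i\to z^*$. Finally, $|\dot a_k|\le C\|\mu\|^2$ is integrable. ∎

*Remark 1:* The agents do not use $R$. Theorem 1 also applies to the balanced digraph produced by the weight-balancing stage of [1], with $R$ computed for that digraph.

## IV. Persistent Oscillations above the Threshold

The counterexamples are built in three steps. We destabilize the linearized reduced system, turn the instability into an attracting cycle, and show that (6) can reach this cycle and remain near it. For $g>0$ and $b\in\mathbb R^N$, put

$$J(b)=-\mathcal L-g(\mathbf 1+b)e_1^T.\tag{11}$$

The matrix $J(0)$ is Hurwitz, since it acts as $-g$ on $\operatorname{span}\{\mathbf 1\}$ and as $-\mathcal L$ on the quotient.

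*Lemma 5:* If $R>22$, then, for a suitable choice of node 1, there are $g>0$ and $b\in\mathbb R^N$ with $\|b\|_\infty<22/R$ such that $J(b)$ is not Hurwitz.

*Proof.* Since $16/(R-6)<22/R$, we can choose $\omega\ne0$ such that $R'=\|G(\mathrm i\omega)\|_\infty$ satisfies $0<16/(R'-6)<22/R$. Put $\kappa=|\omega|/R'$. After scaling and relabeling, there is $\zeta\in\mathbb C^N$ with

$$\zeta_1=\|\zeta\|_\infty=1,\qquad d=(\mathrm i\omega+\mathcal L)\zeta,\qquad\|d\|_\infty=\kappa.$$

For $\lambda=2\kappa+\mathrm i\omega$, we have

$$(\lambda+\mathcal L)\zeta=2\kappa\zeta+d,\qquad(\lambda+\mathcal L)\bar\zeta=(2\kappa+2\mathrm i\omega)\bar\zeta+\bar d.$$

Apply $(\lambda+\mathcal L)^{-1}$, whose maximum norm is at most $1/(2\kappa)$, and take first components. The numbers $P=(G(\lambda)\zeta)_1$ and $Q=(G(\lambda)\bar\zeta)_1$ then satisfy

$$|P|\ge\frac{|\lambda|}{4\kappa}\ge\frac{R'}4,\qquad|Q|\le\frac{3|\lambda|}{2|2\kappa+2\mathrm i\omega|}\le\frac32.$$

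Set $g=|\lambda|$. Since $|cP+\bar cQ|\ge(|P|-|Q|)|c|$, the real-linear equation $cP+\bar cQ=-1-\lambda/g$ has a solution $c\in\mathbb C$ with $|c|\le8/(R'-6)$. The real vector $b=c\zeta+\bar c\bar\zeta$ satisfies $\|b\|_\infty<22/R$. By the matrix determinant lemma,

$$\det(\lambda-J(b))=\det(\lambda+\mathcal L)\Big(1+\frac g\lambda\big(1+(G(\lambda)b)_1\big)\Big)=0.\qquad∎$$

*Lemma 6:* Suppose $J(b)$ is not Hurwitz for some $g>0$ and $\|b\|_\infty<\varepsilon<1$. Then there are $\tilde b\in\mathbb R^N$ and $\chi(z)=\sin z+\beta\sin^3z$, $\beta\in\mathbb R$, such that each $\tilde b_i\chi$ is $\varepsilon$-Lipschitz and

$$\dot\sigma=-\mathcal L\sigma-g\big(\mathbf 1\sigma_1+\tilde b\chi(\sigma_1)\big),\qquad\sigma\in\mathbb R^N,\tag{12}$$

has an exponentially orbitally stable periodic orbit. On this orbit, $\sigma_1$ and all $\sigma_k-\sigma_1$, $k\ge2$, are nonconstant.

*Proof.* Let $\mathcal B=\{b:\|b\|_\infty<\varepsilon\}$. For $b\in\mathcal B$, the matrix $J(b)$ is nonsingular. Indeed, multiplying $J(b)\sigma=0$ by $\mathbf 1^T$ gives $\sigma_1=0$, and then $\mathcal L\sigma=0$ gives $\sigma=0$.

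*Step 1: a simple crossing.* The observability decomposition of $(e_1^T,\mathcal L)$ factors $\det(\lambda-J(b))$ into a fixed polynomial and a monic polynomial $\Pi_b$ of some degree $D$. The fixed factor is Hurwitz because $J(0)$ is. By single-output pole placement, $b\mapsto\Pi_b$ is an affine map onto the real monic polynomials of degree $D$. In particular, it is open.

At the first non-Hurwitz point of the segment from $0$ to the given $b$, the polynomial has the form $(\lambda^2+\nu^2)\Theta(\lambda)$, where $\nu>0$ and the roots of $\Theta$ lie in the closed left half-plane. Shift these roots slightly to the left. Then perturb $\nu$ slightly so that

$$\operatorname{Im}\big(\Pi_0(\mathrm i\nu)\Theta(-\mathrm i\nu)\big)\ne0.\tag{13}$$

This is possible because $\Pi_0(\lambda)\Theta(-\lambda)$ is not even: it has $D$ roots in the left half-plane and $D-2$ in the right. By openness, the perturbed polynomial equals $\Pi_b$ for a new $b\in\mathcal B$.

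Now $J(b)$ has simple eigenvalues $\pm\mathrm i\nu$, and all its other eigenvalues have negative real parts. Let $\lambda(\theta)$ be the eigenvalue of $J(\theta b)$ with $\lambda(1)=\mathrm i\nu$. From $\Pi_{\theta b}=(1-\theta)\Pi_0+\theta\Pi_b$ and (13),

$$\lambda'(1)=\frac{\Pi_0(\mathrm i\nu)}{2\mathrm i\nu\,\Theta(\mathrm i\nu)},\qquad\operatorname{Re}\lambda'(1)\ne0.$$

*Step 2: a stable cycle.* Consider (12) with $\tilde b=\theta b$. We use the Hopf theorem [14, Chs. 3 and 5] in the following form. Suppose a simple imaginary pair crosses the axis transversally, the remaining spectrum is stable, and the first Lyapunov coefficient $l_1$ is negative. Then, for nearby parameters on one side of the crossing, there is a periodic orbit whose nontrivial Floquet multipliers lie inside the unit circle.

Choose eigenvectors with $J(b)\xi=\mathrm i\nu\xi$, $\varphi^*J(b)=\mathrm i\nu\varphi^*$, and $\varphi^*\xi=1$. Then $\lambda'(1)=-g(\varphi^*b)\xi_1$, so $\xi_1\ne0$. The vector field has no quadratic terms, and its third derivative at the origin is

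$$S(\xi,\xi,\bar\xi)=-g(6\beta-1)\xi_1|\xi_1|^2b.$$

Hence

$$l_1=\frac{\operatorname{Re}\varphi^*S(\xi,\xi,\bar\xi)}{2\nu}=\frac{(6\beta-1)|\xi_1|^2}{2\nu}\operatorname{Re}\lambda'(1).$$

At $\beta=1/6$, the derivative $\chi'=\cos z\,(3-\cos^2z)/2$ has modulus at most 1. We can therefore take $\beta$ close to $1/6$, on the appropriate side, so that $l_1<0$ and $\|b\|_\infty\sup|\chi'|<\varepsilon$. The resulting orbit is hyperbolic. It thus persists for a nonempty open set of vectors $\tilde b$ satisfying the Lipschitz bound.

*Step 3: every node is excited.* For $k\ge2$, let

$$H_k(\lambda)=(e_k-e_1)^T(\lambda+\mathcal L)^{-1}\tilde b.$$

Write $H_k$ over the characteristic polynomial of the observable part of $((e_k-e_1)^T,-\mathcal L)$. Its numerator depends linearly on $\tilde b$ and ranges over all real polynomials of lower degree. Those with an imaginary root form a null set. We may therefore choose $\tilde b$ in the open set above so that $H_k(\mathrm i\omega)\ne0$ for all $k\ge2$ and $\omega\ne0$.

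On the orbit, $\chi(\sigma_1)$ is nonconstant, since a Hurwitz linear system with constant input has no nonconstant periodic solution. So it has a nonzero Fourier coefficient $\hat\chi$ at some frequency $\omega\ne0$. By (12), the corresponding coefficient of $\sigma_k-\sigma_1$ is $-gH_k(\mathrm i\omega)\hat\chi\ne0$. ∎

The next lemma shows that the prescribed initial gains do not keep (6) away from the high-gain regime.

*Lemma 7:* Let Assumptions 1–2 hold with $n=N$ and bounded $\psi_i$. For every DST, all $\gamma_1,\gamma_2,\eta>0$, and every $\sigma^\circ\in\mathbb R^{Nn}$, some solution of (6) reaches a state with

$$\|\sigma-\sigma^\circ\|<\eta,\qquad W<\eta,\qquad\min_ka_k>1/\eta.$$

*Proof.* See Appendix B. ∎

*Theorem 2:* Let Assumption 1 hold and $0<\varepsilon<1$. Suppose $J(b)$ is not Hurwitz for some $g>0$ and $\|b\|_\infty<\varepsilon$. By Lemma 5, this holds for a suitable node 1 whenever $\varepsilon>22/R$.

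Then, for every $\gamma_1>0$, there are real-analytic $\varepsilon$-heterogeneous costs on $\mathbb R^N$, with bounded $\psi_i$, that have the following property. For every DST rooted at node 1 and every $\gamma_2>0$, there is a nonempty open set of initial states $(x(0),y(0))$ from which the solution of (6) is global, $x_1(t)$ has no limit, and $\max_ka_k(t)\to\infty$.

*Proof.* With $\tilde b$ and $\chi$ from Lemma 6, take

$$f_i(z)=\frac g{\gamma_1}\Big(\frac{\|z\|^2}2+\tilde b_i\int_0^{e_1^Tz}\chi(s)\,ds\Big).\tag{14}$$

In the first coordinate of the decision variable, $\dot\sigma=X(\sigma)$ is (12). In each other coordinate it is linear with the Hurwitz matrix $J(0)$. So it has an exponentially orbitally stable periodic orbit $\Gamma$ on which $\sigma_1$ and all $\sigma_k-\sigma_1$ are nonconstant.

*Step 1: estimates on one window.* Choose $T$ longer than the period of $\Gamma$, and so long that the time-$T$ flow halves small distances to $\Gamma$. By Gronwall's inequality and $\|v\|\le CW$, there are $c,\varrho>0$ such that the following holds for all small $\eta>0$. If a window of length $T$ starts with $\operatorname{dist}(\sigma,\Gamma)\le\varrho$ and has $W\le\eta$ throughout, then:

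i) $\|\sigma\|\le C$, and each $a_k$ varies by at most 1;

ii) $\operatorname{dist}(\sigma,\Gamma)\le\varrho$ at the end of the window;

iii) each of $\sigma_1$ and $\sigma_k-\sigma_1$, $k\ge2$, takes two values at distance at least $2c$.

Statement i) also holds on any initial part of the window on which $W\le\eta$. By (6) and (7),

$$y_k-y_1=\sigma_k-\sigma_1+x_1-x_k+s_k^*-s_1^*,\qquad\dot y_k-\dot y_1=-a_k\mu_k+O(W).$$

Fix $\eta$ so small that iii) implies, over the window,

$$\int|a_k|\,\|\mu_k\|\,dt\ge c\qquad(k\ge2).\tag{15}$$

*Step 2: a trapping set.* Let $A$ be large and put $A_k=A^{4^{\ell_k}}$. Constants below do not depend on $A$. We claim that a solution starting a window in

$$\mathcal T=\{\operatorname{dist}(\sigma,\Gamma)\le\varrho,\ \ W\le\eta/2,\ \ a_k\ge2A_k\text{ for all }k\ge2\}$$

also ends it in $\mathcal T$.

As long as $W\le\eta$, statement i) gives $a_k\ge A_k\ge A$. Then (9) gives $W\le\max\{\eta/2,C/A\}=\eta/2$. Thus the solution exists and satisfies $W\le\eta/2$ on the whole window, so ii), iii), and (15) apply.

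It remains to check the gains. If $a_k\ge2A_k+1$ initially, then i) suffices. Otherwise $a_k\le3A_k$ throughout, and (15) gives

$$\int\|\mu_k\|^2dt\ge\frac{c^2}{9TA_k^2}.$$

For each child $j$ of $k$, we have $A_j=A_k^4$, so (8b) gives $D^+\|\mu_j\|\le-A_k^4\|\mu_j\|+CA_k$. Integration yields $\int\|\mu_j\|dt\le CA_k^{-3}$. The increment of $a_k$ over the window is therefore at least

$$\gamma_2\Big(\frac{c^2}{9TA_k^2}-\frac C{A_k^3}\Big),$$

which is positive for large $A$. This proves the claim.

*Step 3: conclusion.* By Lemma 7 with $\sigma^\circ\in\Gamma$, some solution reaches the interior of $\mathcal T$. So do all solutions with nearby $(x(0),y(0))$. By Step 2 they are global, and by iii), $x_1=z^*+\sigma_1$ has no limit.

The sum $\sum_ka_k/N_k$ has derivative $\gamma_2q(\mu)\ge0$. If it were bounded, all gains would be bounded, because they are positive from then on. By (15) and Lemma 2, the sum would then grow by a fixed amount in each window, a contradiction. Hence it tends to infinity. ∎

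Theorems 1 and 2 prove (3). When $R\le22$, its right inequality holds because $\varepsilon^*\le1$.

*Remark 2:* Theorem 2 contradicts Theorem 1 and Lemma 4 of [1]. The appendix of [1] argues that a Lyapunov function decreases where the disagreement exceeds a small level, and that function depends on the level. This does not bound the gains while the disagreement is small, which is the regime of the solutions above.

*Remark 3:* The upper bound in (3) uses a worst root and dimension $n=N$. The additional coordinates carry identical quadratics and are used only in Lemma 7. On a vertex-transitive graph, any root can be used. The costs (14) are scaled with $\gamma_1$, so the bound does not exclude convergence with a step size chosen from knowledge of both the costs and the graph.

## V. Illustrative and Extremal Examples

*Example 1 (three agents):* On the undirected path 1–2–3 with unit weights, take $g=17$ and $b=\frac{16}{17}(-1,-1,1)^T$. Then

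$$\det(\lambda-J(b))=\det\begin{pmatrix}\lambda+2&-1&0\\0&\lambda+2&-1\\33&-1&\lambda+1\end{pmatrix}=(\lambda+5)(\lambda^2+7).$$

Theorem 2 applies for every $\varepsilon\in(16/17,1)$. For the same costs, the dynamics with $\gamma_2=0$ converge globally by [2, Theorem 4.1].

*Example 2 (complete graph):* With unit weights, $G(\lambda)=(\lambda\mathbf I+\mathbf 1\mathbf 1^T)/(\lambda+N)$. Hence $R\le\sqrt2$ and $\varepsilon^*\ge1/40$ for every $N$.

*Example 3 (directed cycle):* With unit weights and $N\ge3$, the Laplacian has the eigenvalue $1-e^{2\pi\mathrm i/N}$. Taking $\omega=\sin(2\pi/N)$ in (2) gives $R\ge\cot(\pi/N)$.

*Example 4 (hypercube):* Consider $\{0,1\}^m$, $m\ge5$, with unit weights. At a node with $k$ ones, set $\xi=1-2k/m$ and

$$u=h(\xi)\triangleq|\xi|^{2-\mathrm i\sqrt m},\qquad h(0)=0.$$

The derivative $h'$ is Lipschitz with constant $\sqrt{(m+4)(m+1)}\le m+5/2$. The node has $m-k$ neighbors at $\xi-2/m$ and $k$ neighbors at $\xi+2/m$. Taylor's formula gives, at each node,

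$$|\mathcal Lu-2\xi h'(\xi)|\le\frac2m\Big(m+\frac52\Big)\le3.$$

Since $2\xi h'=(4-2\mathrm i\sqrt m)h$, we get $\|(2\mathrm i\sqrt m+\mathcal L)u\|_\infty\le7$, while $\|u\|_\infty=1$. Thus $R\ge2\sqrt m/7$, although the spectrum is real.

For general $N\ge32$, take $m=\lfloor\log_2N\rfloor$, attach the remaining nodes by undirected edges of sufficiently small weight, and set $u=0$ on them. The residual is then at most 8, so $R\ge\sqrt m/4$.

The last two examples are extremal up to constants.

*Theorem 3:* For $N\ge32$, the infima of $\varepsilon^*$ over weighted $N$-node graphs satisfying Assumption 1 obey

$$\frac1{112N}\le\inf_{\text{digraphs}}\varepsilon^*\le22\tan\frac\pi N,$$

$$\frac1{28\sqrt{e(1+\ln N)}}\le\inf_{\text{undirected}}\varepsilon^*\le\frac{88}{\sqrt{\lfloor\log_2N\rfloor}}.$$

*Proof.* The upper bounds follow from (3) and Examples 3–4. For the lower bounds, we show that $R\le4N$ in general and that $R\le\sqrt{e(1+\ln N)}$ when $\mathcal L=\mathcal L^T$. Let $\omega\ne0$ and $(\mathrm i\omega+\mathcal L)u=d$ with $\|d\|_\infty\le1$.

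*Undirected graphs.* The inequality of Liskevich and Perelmuter for symmetric Markov semigroups [11] states that, for $p>2$, the number $Z=\sum_i(\mathcal Lu)_i\bar u_i|u_i|^{p-2}$ satisfies

$$|\operatorname{Im}Z|\le\frac{p-2}{2\sqrt{p-1}}\operatorname{Re}Z.$$

Bounding the distance from $-\mathrm i\omega\|u\|_p^p$ to this sector and applying Hölder's inequality gives

$$\frac{2\sqrt{p-1}}p|\omega|\,\|u\|_p^p\le\big|\mathrm i\omega\|u\|_p^p+Z\big|\le N^{1/p}\|u\|_p^{p-1}.$$

Hence $|\omega|\|u\|_\infty\le N^{1/p}\sqrt{p/2}$. Take $p=2+2\ln N$.

*Digraphs.* It suffices to bound $|u_1|$, as the labeling is arbitrary. Put $\eta=|\omega|/(2N)$, and let $\rho^T=\eta e_1^T(\eta+\mathcal L)^{-1}$, a probability vector. Add a node 0 with $u_0=0$, and define flows

$$c_{ij}=\rho_iw_{ij},\qquad c_{i0}=\eta\rho_i,\qquad c_{01}=\eta.$$

Since $\rho^T(\eta+\mathcal L)=\eta e_1^T$, these flows form a circulation. Therefore

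$$Z\triangleq\sum_{i,j\ge0}c_{ij}\bar u_i(u_i-u_j)=\sum_{i\ge1}\rho_i\bar u_i\big((\eta+\mathcal L)u\big)_i$$

satisfies $\operatorname{Re}Z=\frac12\sum c_{ij}|u_i-u_j|^2\ge\eta|u_1|^2/2$.

Decompose the circulation into simple cycles; compare the cycle-length eigenvalue bounds of [15]. On a cycle of length $l\le N+1$, the corresponding form has a normal matrix with eigenvalues $1-e^{2\pi\mathrm ik/l}$. Since $\cot(\pi/l)\le N-1$, it follows that $|\operatorname{Im}Z|\le(N-1)\operatorname{Re}Z$.

Let $U^2=\sum_i\rho_i|u_i|^2$. The equation for $u$ gives $|Z+(\mathrm i\omega-\eta)U^2|\le U$. Hence

$$\operatorname{Re}Z\le U+\eta U^2,\qquad|\omega|U^2\le N(U+\eta U^2).$$

The second inequality gives $U\le1/\eta$, and the first then gives $\operatorname{Re}Z\le2/\eta$. Thus $|u_1|\le2/\eta=4N/|\omega|$. ∎

*Remark 4:* The constants are not optimized. In particular, the undirected upper bound in Theorem 3 is below 1 only for very large $N$. Example 1 shows that failure itself needs only three agents.

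## VI. Conclusions

On every strongly connected balanced digraph, the heterogeneity that spanning-tree adaptation tolerates, uniformly over trees and step sizes, has been shown to equal $1/R$ up to universal constants. Its worst-case order is $1/N$ for digraphs and $1/\sqrt{\log N}$ for undirected graphs. The sharp constants, the benefit of choosing the best root, and the threshold for a fixed decision dimension remain open.

## Appendix A: Proof of Lemma 4

The weights in (4) depend on the frequency band, so we apply a small-gain argument in a Besov norm, which controls the bands separately. The boundedness of Lipschitz maps in such norms is a standard fact of nonlinear interpolation [13], reproved in Step 2 with an explicit constant. The use of incremental bounds to weight frequencies is in the spirit of [12].

By causality, we may set $v=0$ after time $T$. Extend all signals by zero to negative times, and write $\lambda_{\min}=\lambda_{\min}(\Upsilon)$.

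*Step 1: the loop equation.* The linear part of (8a) is Hurwitz, since it acts as $-\gamma_1\Upsilon$ on consensus vectors and as $-\mathcal L$ on the quotient. Using $(\lambda+\mathcal L)^{-1}\mathbf 1=\mathbf 1/\lambda$, we find that $z=\sigma_1$ solves

$$z=z_0-\mathcal K\delta(z),\qquad\widehat{\mathcal Kd}(\omega)=\gamma_1(\mathrm i\omega+\gamma_1\Upsilon)^{-1}\sum_jG_{1j}(\mathrm i\omega)\hat d_j(\omega).\tag{16}$$

Here hats denote unitary Fourier transforms, and $\mathcal K$ is a causal convolution with a bounded, exponentially decaying kernel. The factor $\gamma_1(\mathrm i\omega+\gamma_1\Upsilon)^{-1}$ has norm at most $1/\lambda_{\min}$. The term $z_0$ is the linear response to $\sigma(0)$ and $v$, so

$$\|\hat z_0(\omega)\|\le C\,\frac{\|\sigma(0)\|+\|\hat v(\omega)\|}{1+|\omega|}.\tag{17}$$

Choose $\Omega_0>0$ such that $|G_{1j}(\mathrm i\omega)|\le2/N$ for all $j$ and $|\omega|\le\Omega_0$. On this interval, (4) holds with $\rho_j=1/N$. For $u\in L^2(\mathbb R;\mathbb R^n)$, define

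$$E_u(\Omega)=\int_{|\omega|\ge\Omega}\|\hat u\|^2d\omega,\qquad[u]^2=\sup_{\Omega\ge0}\max\{\Omega,\Omega_0\}\,E_u(\Omega).$$

The quantity $[\cdot]$ satisfies the triangle inequality, and $[u]^2\ge\Omega_0\|u\|_{L^2}^2$. By (17), $[z_0]\le C(\|\sigma(0)\|+\|v\|_{L^2})$.

*Step 2: the nonlinearities.* We claim that

$$[\delta_j(u)]\le2\varepsilon\lambda_{\min}[u].\tag{18}$$

For $\Omega\le\Omega_0$, the required bound follows from $\|\delta_j(u)\|\le\varepsilon\lambda_{\min}\|u\|$.

For $\Omega>\Omega_0$, split $u=u_{\rm lo}+u_{\rm hi}$ at frequency $\Omega$. Pointwise in time, $\delta_j(u)-\delta_j(u_{\rm lo})$ has norm at most $\varepsilon\lambda_{\min}\|u_{\rm hi}\|$. The derivative of $\delta_j(u_{\rm lo})$ has norm at most $\varepsilon\lambda_{\min}\|\dot u_{\rm lo}\|$ almost everywhere. By Plancherel's theorem,

$$\begin{aligned}
E_{\delta_j(u)}(\Omega)&\le2(\varepsilon\lambda_{\min})^2\big(\|u_{\rm hi}\|_{L^2}^2+\Omega^{-2}\|\dot u_{\rm lo}\|_{L^2}^2\big)\\
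&=\frac{2(\varepsilon\lambda_{\min})^2}{\Omega^2}\int_0^\Omega2\nu E_u(\nu)\,d\nu\le\frac{4(\varepsilon\lambda_{\min})^2[u]^2}\Omega .
\end{aligned}$$

This proves (18).

*Step 3: the linear operator.* Put $\Lambda=(8R/\lambda_{\min})\max_j[d_j]$. By (4), the energy of $\mathcal Kd$ in the band $\Omega\le|\omega|\le2\Omega$ is at most $\Lambda^2/\Omega$. Summing over dyadic bands gives $E_{\mathcal Kd}(\Omega)\le2\Lambda^2/\Omega$. The energy in $|\omega|\le\Omega_0$ is at most $\Lambda^2/\Omega_0$. Hence $[\mathcal Kd]\le\sqrt3\Lambda$, and (18) gives

$$[\mathcal K\delta(u)]\le16\sqrt3R\varepsilon\,[u]\le\theta[u],\qquad\theta=\frac{16\sqrt3}{28}<1.$$

*Step 4: closing the loop.* The Picard iterates $z^{(0)}=0$, $z^{(l+1)}=z_0-\mathcal K\delta(z^{(l)})$ satisfy $[z^{(l)}]\le[z_0]/(1-\theta)$. Since (16) is a Volterra equation with a globally Lipschitz nonlinearity, they converge to $z$ uniformly on compact intervals. Fatou's lemma gives $\|z\|_{L^2}\le C[z_0]$. Finally, $\sigma$ solves a Hurwitz linear system with the square-integrable input $v-\gamma_1\delta(z)$, which yields the stated estimate. ∎

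## Appendix B: Proof of Lemma 7

A large initial disagreement produces a short transient. We show that a suitable one makes every gain large, in spite of the cross terms in the adaptive law.

*Step 1: the fast system.* Consider, in a time variable $\tau$,

$$\begin{aligned}
u_k'&=-\alpha_ku_k+\alpha_{k^-}u_{k^-},&u_k(0)&=e_k\in\mathbb R^N,\\
\alpha_k'&=\gamma_2\Big(u_k-\sum_{j\in\mathcal C_k}u_j\Big)^Tu_k,&\alpha_k(0)&=0,
\end{aligned}\tag{19}$$

for $k\ge2$, with $\alpha_1u_1=0$. The quantity $\gamma_2\|u\|^2+\|\alpha\|^2$ is conserved, and $(\sum_k\alpha_k/N_k)'=\gamma_2q(u)$. By Lemma 2, $u\in L^2$. Hence $u\to0$ and each $\alpha_k$ has a finite limit $\alpha_k^\infty$.

The $k$-th coordinate of $u_j$ vanishes identically for every proper ancestor $j\ge2$ of $k$. So the $k$-th coordinate of $u_k$ equals $\exp(-\int_0^\tau\alpha_k)$. It tends to zero, and therefore

$$\int_0^\tau\alpha_k\,ds\to+\infty,\qquad\alpha_k^\infty\ge0.\tag{20}$$

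Suppose that $\mathcal Z=\{k:\alpha_k^\infty=0\}$ is nonempty. Write $u=u_{\mathcal Z}+u_+$, where $u_{\mathcal Z}$ retains the blocks indexed by $\mathcal Z$. The remaining blocks obey a linear system whose matrix tends to a triangular Hurwitz matrix and whose input is $o(1)\|u_{\mathcal Z}\|$. There is thus a nonnegative quadratic form $P$ such that, for large $\tau$,

$$P(u_+)'\le-\|u_+\|^2+\|u_+\|\,\|u_{\mathcal Z}\|.$$

Put $Y=\sum_{k\in\mathcal Z}\alpha_k/(\gamma_2N_k)-\kappa P(u_+)$. The coefficient of the last term in the preceding bound can be taken to be $o(1)$, because the input is. By Lemma 2,

$$Y'\ge\frac{\|u_{\mathcal Z}\|^2}{2N^2}-\big(C+\kappa\,o(1)\big)\|u_{\mathcal Z}\|\,\|u_+\|+\kappa\|u_+\|^2.$$

Fix $\kappa$ large. Then $Y'\ge0$ for large $\tau$. Since $Y\to0$, eventually $Y\le0$. So $\sum_{k\in\mathcal Z}\alpha_k/N_k$ is eventually bounded above by the integrable function $\gamma_2\kappa P(u_+)$, which contradicts (20). Hence all $\alpha_k^\infty>0$, and $u$ decays exponentially.

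*Step 2: rescaling.* Since the $\psi_i$ are bounded, (10) gives $v=B\mu+O(1)$ for a constant matrix $B$. Start (6) from

$$\mu_k(0)=Me_k,\qquad\sigma(0)=\sigma^\circ-B\int_0^\infty u\,d\tau,\qquad y_1(0)=0.$$

In the time $\tau=Mt$, the variables $(\mu/M,a/M,\sigma)$ satisfy (19) and $\sigma'=Bu$, up to errors that are $O(1/M)$ on bounded sets. Also $a(0)/M\to0$. By Gronwall's inequality, they converge to the solution of this limit system, uniformly on compact $\tau$-intervals, as $M\to\infty$.

Let $c=\min_k\alpha_k^\infty/3$. For each $\vartheta\in(0,1)$ and all large $M$, there is therefore a time $t_1$ at which

$$\min_ka_k>2cM,\qquad W<\vartheta M,\qquad\|\sigma-\sigma^\circ\|<\vartheta.$$

*Step 3: removing the remaining disagreement.* Consider the interval $[t_1,t_1+M^{-1/2}]$. As long as $\min_ka_k\ge cM$ and $\|\sigma-\sigma^\circ\|\le1$, inequality (9) gives

$$W(t)\le\vartheta Me^{-cM(t-t_1)/(2N)}+C/M.$$

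Consequently $\int W\,dt\le C\vartheta+o(1)$ and $\int W^2dt\le C\vartheta^2M+o(1)$ as $M\to\infty$. Here $C$ may depend on $\sigma^\circ$ but not on $\vartheta$ or $M$.

By (8a) and (6), $\sigma$ moves by at most $C\vartheta+o(1)$, and each $a_k$ moves by at most $C\vartheta^2M+o(1)$. Choose $\vartheta$ small and then $M$ large. The two provisional bounds then hold on the whole interval. At its end, $\|\sigma-\sigma^\circ\|<\eta$, $W<\eta$, and $\min_ka_k\ge cM>1/\eta$. ∎
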